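# The Best and Worst Wirings of a Degree Distribution for Node Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Mei and Ma found that the Gini coefficient of the degrees predicts the performance of graph neural networks, while degree assortativity hardly does. Their model, the DC-CSBM, connects a given degree sequence in only one way. We ask what the other ways can achieve. For two classes at bounded average degree, we prove that the optimal log-loss of predicting all test labels is asymptotically a *convex* function of the matrix of edge intensities. This holds at every signal strength, although the general convexity principle for Gaussian observations fails for sparse ones. It follows that linking nodes of equal degree is always the worst wiring. The best wiring is characterized by an optimal transport condition. It pairs high degrees with low degrees in sorted order when there are two degree levels or the levels are well separated, but not in general. Rewiring changes the benefit of the graph by a factor of at most $2/(1+\rho)$, where $\rho$ is the training fraction. It also cannot cancel more than half of an explicit penalty for unequal degrees. Both constants are sharp.

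## 1 Introduction

The performance of Graph Neural Networks (GNNs) varies widely across datasets. Li, Mei and Ma [1] regress this performance on fifteen data properties. The Gini coefficient of the degrees (Gini-Degree) receives a negative coefficient for all seven models in their main table. Degree Assortativity receives a zero coefficient for six of them. The authors support the first finding by analyzing one graph convolution on a Degree-Corrected Contextual Stochastic Block Model (DC-CSBM).

However, in the DC-CSBM every node draws its neighbors from the same degree distribution. The model therefore cannot tell whether the harm comes from the degrees themselves or from this way of connecting them. A low-degree node could be compensated with well-connected neighbors, whose labels are easy to infer. This raises a question: *with all degrees fixed, which wirings are best and worst, and can a good wiring undo a high Gini-Degree?*

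We study this question by replacing the rank-one edge intensities of the DC-CSBM with a general matrix $W$. We evaluate the optimal predictor, so the answer concerns the data rather than an architecture. We work at bounded average degree.

Our contribution has two parts.

- We express the limiting loss as a maximum of functions that are affine in $W$ (Theorem 4.2). The matrix needs no block structure, limiting kernel or positive semidefiniteness.
- We use this formula to find the extremal wirings (Theorems 4.3 and 4.4) and sharp limits on what rewiring can do (Theorems 4.5 and 4.6).

## 2 Related Work

### 2.1 Degrees and Connectivity in Node Classification

The analysis in [1] extends the separability results of Baranwal et al. [2] to unequal degrees. Gulikers et al. [3] study the detection threshold under degree correction. Both [1] and [3] use rank-one intensities. Rubin et al. [4] optimize the connectivity between *classes* for message passing. We keep that connectivity fixed and vary the mixing between *degrees*, in the sense of Newman [5].

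### 2.2 Information in Sparse Block Models

For the homogeneous two-class model, Coja-Oghlan et al. [6] computed the mutual information in the heterophilous case. Abbe et al. [7] expressed it as an integral over the fraction of revealed labels, conditional on a uniqueness property. Yu and Polyanskiy [8] proved that property in full. These last two papers are the closest to ours in technique. They evaluate a single model and do not compare wirings.

### 2.3 Concavity of Mutual Information

With Gaussian observations, mutual information is concave in the signal-to-noise parameters [9]. This principle underlies variational formulas such as that of Chen et al. [10]. Formulas for inhomogeneous noise, including dense degree-corrected models, appear in [11, 12]. Kireeva and Mourrat [13] showed that the principle fails for non-Gaussian channels, and this is an obstacle in the analysis of sparse block models [14]. We show that concavity in the edge intensities nevertheless holds in the limit for two symmetric classes. We know of no earlier result of this kind at bounded degree, nor of an earlier determination of extremal wirings.

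## 3 A DC-CSBM with Arbitrary Wiring

**The Graph Data.** A *wiring* is a symmetric nonnegative $n\times n$ matrix $W$. Its degrees are $d_i=\sum_jW_{ij}$, with mean $\bar d$ and Gini coefficient
$$\mathrm{Gini}=\frac1{2n^2\bar d}\sum_{i,j}|d_i-d_j|.$$

**Definition 3.1 (Wired CSBM).** Fix $0<|\Gamma|<1$. The labels $\sigma_i$ are independent uniform signs. Given the labels, the edges and features are independent, with
$$A_{ij}\sim\mathrm{Poi}\big(W_{ij}(1+\Gamma\sigma_i\sigma_j)\big)\qquad(i<j).$$
The feature $X_i\in\mathbb R^m$ has law $\mathcal N(\mu,I/m)$ or $\mathcal N(\nu,I/m)$ according to $\sigma_i$. Each node independently belongs to the training set $R$ with probability $\rho$.

A feature is equivalent to the scalar $\sqrt\gamma\,\sigma_i+\mathcal N(0,1)$, where $\gamma=m\|\mu-\nu\|^2/4$. We keep $\gamma\ge0$ fixed.

The *neutral wiring* is $W^0_{ij}=d_id_j/(n\bar d)$. It gives the DC-CSBM with $\theta_i=d_i/\bar d$ and $p,q=\bar d(1\pm\Gamma)/n$, except that we normalize $\theta$ over all nodes rather than within each class.

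**Assumption 3.2 (Sparse and Diffuse Wiring).** The sequence of wirings satisfies
$$\lim_{D\to\infty}\limsup_{n\to\infty}\frac1n\sum_id_i\mathbf 1\{d_i>D\}=0,\qquad
\lim_{n\to\infty}\frac1n\sum_{i,j}W_{ij}\mathbf 1\{W_{ij}>\eta\}=0\quad\text{for all }\eta>0.$$

This allows power laws with finite mean, arbitrary degree correlations, and spatial graphs whose connection range grows. It makes the diagonal of $W$ negligible, so we regard $d_i$ as an expected degree.

**Model Performance.** The predictor knows the parameters, including $W$, and observes $A$, $X$, $R$ and $\sigma_R$. Its smallest expected log-loss for jointly predicting the remaining labels, divided by $n$, is
$$\mathcal L_\rho(W)=\tfrac1nH(\sigma\mid A,X,\sigma_R).$$
Differentiating in $\rho$ gives the area identity used in [7]:
$$\mathcal L_\rho(W)=\int_\rho^1\frac1n\sum_iH_r(\sigma_i\mid A,X,\sigma_{R\setminus\{i\}})\,dr,\tag{1}$$
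where $H_r$ is computed at training fraction $r$. The integrand is the optimal test cross-entropy. Thus $\mathcal L_\rho$ is also the area under the optimal learning curve to the right of $\rho$.

## 4 Theoretical Analysis on the Impact of Wiring

### 4.1 Notations and Sketch of Analysis

**Channels.** We describe a symmetric observation of a uniform sign $\sigma$ by the law of $|\mathbb E[\sigma\mid\text{observation}]|$. We call this probability measure on $[0,1]$ a *channel*. The channel $\delta_0$ is useless and $\delta_1$ is perfect.

Let $\varphi(u)=\sum_{k\ge1}u^{2k}/(2k(2k-1))$, so that a sign with mean $u$ has entropy $\log2-\varphi(u)$. For finite signed measures on $[0,1]$, put $M_k(x)=\int a^{2k}x(da)$ and
$$\langle x,y\rangle=\iint\varphi(\Gamma ab)\,x(da)\,y(db)=\sum_{k\ge1}\frac{\Gamma^{2k}}{2k(2k-1)}M_k(x)M_k(y).\tag{2}$$
This bilinear form is positive semidefinite.

**The One-Node Problem.** Let $y$ be a finite nonnegative measure on $[0,1]$. A node with label $\sigma$ observes its feature and a Poisson process of intensity $y$. For each point $a$ it also observes a conditionally independent sign with mean $\Gamma a\sigma$. The points represent neighbors, and $a$ measures how well a neighbor's label is known.

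Let $Z(y)$ be the resulting channel and $h(y)$ the conditional entropy of $\sigma$. Define
$$T_\rho(y)=\rho\delta_1+(1-\rho)Z(y),\qquad
U_\rho(x)=\inf_{y\ge0}\big\{(1-\rho)h(y)+\langle\delta_1-x,y\rangle\big\}.$$

**Sketch of Our Analysis.** A Fourier formula shows that $h$ is convex. This lets us separate the loss into node terms $U_\rho$, which do not involve the wiring, and edge terms, which are linear in it. An edge contributes most when its endpoints are not both well known already.

### 4.2 Convexity in the Wiring

**Definition 4.1 (Variational Loss).** For channels $x=(x_1,\dots,x_n)$, let
$$\Phi_\rho(W,x)=\frac1n\sum_iU_\rho(x_i)-\frac1{2n}\sum_{i,j}W_{ij}\big(\varphi(\Gamma)-\langle x_i,x_j\rangle\big),\qquad S_\rho(W)=\max_x\Phi_\rho(W,x).$$

The function $U_\rho$ is bounded and is an infimum of continuous affine functions. It is therefore concave and upper semicontinuous, and the maximum exists. By its definition, $S_\rho$ is convex in $W$.

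**Theorem 4.2 (Convex Formula for the Loss).** Under Assumption 3.2, for every $\rho\in[0,1]$,
$$\mathcal L_\rho(W)=S_\rho(W)+o(1).$$
For $\rho>0$ and any wiring, the maximum is attained at the unique solution $x(W)$ of
$$x_i=T_\rho(y_i),\qquad y_i=\sum_jW_{ij}x_j.\tag{3}$$

The proof is in Appendix A. The remaining theorems are proved in Appendix B. Their inequalities for $S_\rho$ hold at every $n$, and they transfer to $\mathcal L_\rho$ up to $o(1)$ under Assumption 3.2.

### 4.3 The Worst and the Best Wiring

Write
$$s_\rho(t)=\max_x\Big\{U_\rho(x)-\tfrac t2\big(\varphi(\Gamma)-\langle x,x\rangle\big)\Big\}.$$
By the next theorem, this is the limiting loss of the ordinary CSBM with average degree $t$.

**Theorem 4.3 (Assortative Wirings Are Worst).** Let $\rho\in[0,1]$.

1. Every wiring satisfies $S_\rho(W)\le\frac1n\sum_is_\rho(d_i)$, with equality if $W$ joins only nodes of equal degree. For any degree sequences satisfying the first condition of Assumption 3.2, the bound is attained up to $o(1)$ by wirings satisfying both conditions.
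2. Draw $(I,J)$ with probability proportional to $W_{IJ}$. If $\mathrm{Cov}(f(d_I),f(d_J))\ge0$ for every nondecreasing $f$, then $S_\rho(W)\ge S_\rho(W^0)$.

The natural candidate for the best wiring is the opposite extreme. Let $Q$ be the quantile function of $d_I$, and let $V$ be uniform on $[0,1]$. The *antitone wiring* gives $(d_I,d_J)$ the law of $(Q(V),Q(1-V))$ and treats nodes of equal degree identically. It satisfies Assumption 3.2 when there are finitely many fixed degree levels, each held by a positive fraction of the nodes.

**Theorem 4.4 (Best Wirings).** Let $\rho\in(0,1)$ and fix the degrees.

1. A wiring $W$ minimizes $S_\rho$ if and only if it minimizes the transport cost $W'\mapsto\sum_{i,j}W'_{ij}\langle x_i(W),x_j(W)\rangle$ among wirings with these degrees.
2. The antitone wiring is a minimizer if there are two degree levels. It is also a minimizer if each level is at most $\rho$ times the next.

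Example 5.1 shows that the antitone wiring is not always optimal.

### 4.4 Implications on Gini-Degree and Degree Assortativity

For $\rho\in(0,1)$, let $x_*$ solve $x_*=T_\rho(\bar dx_*)$, and put $\ell(t)=(1-\rho)h(tx_*)$. This is the loss at one node of degree $t$ inserted into the ordinary CSBM of degree $\bar d$. Define the *inequality penalty*
$$\mathcal J=\frac1n\sum_i\ell(d_i)-\ell(\bar d).$$
It measures the direct cost of unequal degrees when the quality of the neighbors is held fixed. It does not depend on the wiring.

**Theorem 4.5 (No Wiring Undoes Gini-Degree).** Let $\rho\in(0,1)$ and $\bar d>0$. Then $\ell''(\bar d)>0$, and every wiring satisfies
$$\max\Big\{\frac{\mathcal J}2,\ \frac{\bar d^{\,2}\ell''(\bar d)}8\,\mathrm{Gini}^2\Big\}\ \le\ S_\rho(W)-s_\rho(\bar d)\ \le\ \frac{\bar d\,\varphi(\Gamma)}2\,\mathrm{Gini}.$$

Thus, at a fixed average degree, a sequence of wirings satisfying Assumption 3.2 is asymptotically optimal if and only if its Gini coefficient tends to zero.

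To measure the total effect of rewiring, define the *benefit of the graph* as $B_\rho(W)=S_\rho(0)-S_\rho(W)$. This is the improvement over using the features alone.

**Theorem 4.6 (Degrees Determine the Benefit up to a Factor).** For $\rho\in[0,1)$ and any wirings $W,W'$ with the same degrees,
$$B_\rho(W)\le\frac2{1+\rho}\,B_\rho(W').$$

These results are consistent with the regression in [1]. Gini-Degree carries a penalty under every wiring. Assortativity has no effect when Gini-Degree is zero, and a bounded effect otherwise. At the training fraction $0.6$ used in the controlled experiment of [1], the factor in Theorem 4.6 is $1.25$.

## 5 Controlled Examples

The following examples use the lemmas of Appendix A. In each one, intensities are constant between groups of nodes, so $S_\rho$ depends on $n$ only through the group proportions.

**Example 5.1 (The Antitone Wiring Can Be Suboptimal).** Fix $\rho\in(0,1)$. Take four groups with degrees $0<b<b'<a\le a'$, each holding a quarter of the total degree. Join $a'$ to $b$ and $a$ to $b'$. For $a'>a$ this is the antitone wiring.

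First let $a'=a$. By (O2), the solution of (3) has $x_b\preceq x_{b'}$ and $x_{a'}\preceq x_a$. By (4), $h(y)$ strictly decreases when no $M_k(y)$ decreases and $M_1(y)$ strictly increases. Applying this to $bx_{a'}$ and $b'x_a$ gives $x_b\ne x_{b'}$. Applying it next to $ax_b$ and $ax_{b'}$, using (O1), gives $x_{a'}\ne x_a$.

Exchanging the partners changes the transport cost by a positive multiple of
$$-\langle x_a-x_{a'},\,x_{b'}-x_b\rangle,$$
which is negative by (O1) and (2). By continuity it remains negative for $a'$ slightly larger than $a$. Theorem 4.4(1) then shows that the antitone wiring is not optimal.

**Example 5.2 (The Factor $1/2$ in $\mathcal J/2$ Is Sharp).** Let $\gamma=0$. Take a bipartite wiring with degrees $d_\pm=1/(1\mp\varepsilon)$ on node fractions $(1\mp\varepsilon)/2$, so that $\bar d=1$. By Lemma A.2 and (7), the quantities $S_\rho$, $s_\rho$ and $\mathcal J$ converge as $\Gamma\uparrow1$. We compute their limits in units of $\log2$.

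The limiting channels are $q_\pm\delta_1+(1-q_\pm)\delta_0$, where $q_\pm=1-(1-\rho)e^{-d_\pm q_\mp}$. These are the critical point equations of
$$E=\sum_\pm\frac{1\mp\varepsilon}2\,u(q_\pm)-\frac{1-q_+q_-}2,\qquad u(q)=(1-q)\Big(1+\log\frac{1-\rho}{1-q}\Big),$$
and the limit of $S_\rho$ is the critical value. Let $q$ be the solution at $\varepsilon=0$, and write $q_\pm=q+w\pm v$. To second order in $(\varepsilon,v,w)$,
$$E-s_\rho(1)=\varepsilon qv-\frac{2-q}{2(1-q)}v^2-\frac q{2(1-q)}w^2.$$
The critical point is nondegenerate, and $\ell(t)=(1-\rho)e^{-tq}$. Hence, as $\varepsilon\to0$,
$$S_\rho-s_\rho(1)\sim\frac{\varepsilon^2q^2(1-q)}{2(2-q)},\qquad \mathcal J\sim\frac{\varepsilon^2q^2(1-q)}2.$$
The ratio tends to $1/(2-q)$, and $q\to0$ as $\rho\to0$.

**Example 5.3 (The Factor $2/(1+\rho)$ Is Sharp).** Let $\gamma=0$. Take degrees $b\to0$ and $a\to\infty$, each holding half of the total degree. We compute the benefit per low-degree node from (8). The high-degree nodes contribute at most $(b/a)\log2=o(b)$. For a low-degree node, $h(0)-h(bx)=b\langle\delta_1,x\rangle+O(b^2)$.

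If equal degrees are joined, then at training fraction $r$ its neighbors have channel $r\delta_1+(1-r)\delta_0+O(b)$. The benefit is asymptotic to $b\varphi(\Gamma)(1-\rho^2)/2$.

If the wiring is bipartite, its neighbors' channel dominates $Z(ra\delta_1)$, which tends to $\delta_1$ for $r>0$. The benefit is asymptotic to $b\varphi(\Gamma)(1-\rho)$. The ratio of the two benefits tends to $2/(1+\rho)$.

## 6 Conclusion

In the sparse two-class model, the optimal log-loss is asymptotically convex in the wiring. Assortative wiring is the worst use of a degree sequence. The best wiring solves a transport problem, and it still pays at least half of the inequality penalty.

Our extremal results concern the joint log-loss, or equivalently the area (1). We do not claim the same ordering for the error rate at a single training fraction or for a particular trained GNN. Models with more classes or with nonvanishing clustering are not covered.

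## A Proof of Theorem 4.2

**Proof Sketch.** We first prove that $h$ is convex (Lemma A.1) and that (3) has a unique solution (Lemma A.2). Together these show that the solution maximizes $\Phi_\rho$, and that $S_\rho$ is an integral of one-node entropies (Lemma A.3). A local coupling identifies that integral with (1) (Lemma A.4).

**What Is New in the Proof.** The main new step is the convexity of $h$ and its use to obtain an objective affine in $W$. Moment expansions and Fourier transforms of symmetric channels are standard in coding theory [15]. Lemma A.2 adapts the degradation index of [8], and Lemma A.4 adapts the tree coupling of [17].

**Comparison of Channels.** Write $x\preceq x'$ if $\int f\,dx\le\int f\,dx'$ for every continuous nondecreasing convex $f$ on $[0,1]$. Equivalently, $x$ can be simulated by randomly processing the output of $x'$ [15, Chapter 4]. For $t\in[0,1]$, let $t\circ x$ be the image of $x$ under $a\mapsto ta$. This corresponds to flipping the input with probability $(1-t)/2$. We use three facts.

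- **(O1)** If $x\preceq x'$, then $M_k(x)\le M_k(x')$ for all $k$. If also $x\ne x'$, then $M_1(x)<M_1(x')$. Indeed, $k(2k-1)a^2-a^{2k}$ is nondecreasing and convex, so equality of $M_1$ forces equality of every $M_k$.
- **(O2)** The channel $Z(\sum_jW_{ij}x_j)$ increases, and its entropy decreases, when any $x_j$ or $W_{ij}$ increases. This holds because observations can be processed or discarded.
- **(O3)** $t\circ Z(y)\preceq Z(t\circ y)$.

For (O3) we use the stringy tree lemma [16], as stated in [8, Theorem 8]. It says that, for conditionally independent symmetric observations of a sign, applying one common input flip gives a channel dominated by the one with independent input flips of the same probability. Apply it given the Poisson points, and then remove the flip from the feature.

**Lemma A.1 (Convexity of the One-Node Entropy).** The function $h$ is convex. Along $y_t=y+t(y'-y)$,
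$$\frac d{dt}h(y_t)=-\langle\delta_1-Z(y_t),\,y'-y\rangle.\tag{4}$$

*Proof.* Add a point $a$ carrying the sign $\xi$. The expected entropy drops by
$$H(\xi\mid\text{previous observations})-H(\xi\mid\sigma)=\langle\delta_1-Z(y_t),\delta_a\rangle.$$
Differentiating the Poisson expectation integrates this change against $y'-y$, which gives (4).

Let $\Lambda$ be the log-likelihood ratio of the observations, sampled given $\sigma=1$. Then $h(y)=\mathbb E\log(1+e^{-\Lambda})$. For $0<\operatorname{Re}z<1$ we have the Mellin integral
$$\int_{\mathbb R}e^{z\lambda}\log(1+e^{-\lambda})\,d\lambda=\frac\pi{z\sin\pi z}.$$
Inverting along $z=\frac12+i\omega$ gives
$$h(y)=\int_{\mathbb R}\frac{\mathbb Ee^{-z\Lambda}}{2z\cosh\pi\omega}\,d\omega.$$
Fubini's theorem applies because $\mathbb Ee^{-\Lambda/2}\le1$.

The feature contributes an $\mathcal N(2\gamma,4\gamma)$ summand to $\Lambda$, with transform $e^{-\gamma(1+4\omega^2)/2}$. A point $a$ contributes a summand with transform $1-g_\omega(a)$, where
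$$g_\omega(a)=1-\sqrt{1-\Gamma^2a^2}\,\cos\big(2\omega\operatorname{artanh}(\Gamma a)\big)\ge0.$$
Both transforms are real. The exponential formula for Poisson processes therefore yields, on taking real parts,
$$h(y)=\int_{\mathbb R}\frac{e^{-\gamma(1+4\omega^2)/2}}{(1+4\omega^2)\cosh\pi\omega}\,\exp\Big(-\int g_\omega\,dy\Big)\,d\omega.\tag{5}$$
This is a positive mixture of exponentials of linear functions of $y$, so it is convex. ∎

Put $\psi_\rho(y)=(1-\rho)h(y)+\langle\delta_1,y\rangle$. It is convex with derivative $\langle T_\rho(y),\cdot\rangle$. Consequently
$$U_\rho(x)+\langle x,y\rangle\le\psi_\rho(y),\qquad\text{with equality when }x=T_\rho(y).\tag{6}$$

**Lemma A.2 (Unique Fixed Point).** Let $\rho>0$, and here allow $|\Gamma|=1$. Let $x^{-,L}$ and $x^{+,L}$ be the $L$-th iterates of (3), started from all $\delta_0$ and all $\delta_1$ respectively. With $t_L=1-(1-\rho)^L$,
$$t_L\circ x_i^{+,L}\preceq x_i^{-,L}\preceq x_i^{+,L}.$$
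Both sequences converge to the unique solution of (3), which is weakly continuous in $(W,\Gamma)$.

*Proof.* By (O2), the lower iterates increase, the upper iterates decrease, and the second inequality holds. We prove the first by induction. It is trivial for $L=0$.

Write $t=t_L$, $t'=t_{L+1}=\rho+(1-\rho)t$, and $z^\pm=Z(\sum_jW_{ij}x_j^{\pm,L})$. By (O3), (O2) and the induction hypothesis, $t\circ z^+\preceq z^-$. For nondecreasing convex $f$ and $a\in[0,1]$,
$$f(t'a)-f(ta)\le f(t')-f(t),\qquad f(t')\le\rho f(1)+(1-\rho)f(t).$$
Together these give
$$\rho f(t')+(1-\rho)f(t'a)\le\rho f(1)+(1-\rho)f(ta).$$
Integrating against $z^+$ shows that
$$t'\circ x_i^{+,L+1}\preceq\rho\delta_1+(1-\rho)\,t\circ z^+\preceq x_i^{-,L+1},$$
which completes the induction.

It follows that $0\le M_k(x_i^{+,L})-M_k(x_i^{-,L})\le1-t_L^{2k}$. The two sequences thus have a common weak limit, and their moments converge uniformly in $(W,\Gamma)$. The channel $Z(y)$ is weakly continuous in $(y,\Gamma)$, as one sees by conditioning on the number of points. So the limit solves (3) and is continuous. Every solution lies between the two sequences, which proves uniqueness. ∎

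**Lemma A.3 (Value of the Maximum).** For $\rho>0$, the solution of (3) maximizes $\Phi_\rho$, and
$$nS_\rho(W)=\sum_i\psi_\rho(y_i)-\frac12\sum_i\langle x_i,y_i\rangle-\frac{n\bar d}2\varphi(\Gamma).\tag{7}$$
If $y_i(r)$ denotes the solution at training fraction $r$, then for every $\rho\in[0,1]$,
$$S_\rho(W)=\int_\rho^1\frac1n\sum_ih(y_i(r))\,dr.\tag{8}$$

*Proof.* Start from any $x$, put $y_i=\sum_jW_{ij}x_j$, and replace one coordinate $x_i$ by $x_i'=T_\rho(y_i)$. By (6), $n\Phi_\rho$ changes by
$$\big[\psi_\rho(y_i)-U_\rho(x_i)-\langle x_i,y_i\rangle\big]+\tfrac12W_{ii}\langle x_i'-x_i,x_i'-x_i\rangle\ge0.$$
Update the coordinates cyclically. By induction and (O2), after $L$ sweeps the vector lies between $x^{-,L}$ and $x^{+,L}$. It therefore converges to $x(W)$. Upper semicontinuity gives $\Phi_\rho(W,x(W))\ge\Phi_\rho(W,x)$. Formula (7) follows from (6).

Next let $0<r<r'<1$, with solutions $(x,y)$ and $(x',y')$. Monotone iteration gives $x_i\preceq x_i'$. The channel
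$$\tilde x_i=\int_0^1T_r\big(y_i+t(y_i'-y_i)\big)\,dt$$
satisfies $x_i\preceq\tilde x_i\preceq x_i'$. By the symmetry of $W$, $\sum_i\langle x_i,y_i'\rangle=\sum_i\langle x_i',y_i\rangle$. Hence (4) and (7) give
$$n(S_{r'}-S_r)=-(r'-r)\sum_ih(y_i')+\sum_i\Big\langle\tilde x_i-\frac{x_i+x_i'}2,\ y_i'-y_i\Big\rangle.$$

Let $G_i(r)=\sum_k|\Gamma|^kM_k(x_i(r))$, a bounded nondecreasing function. By (2) and (O1), the last sum has absolute value at most
$$\tfrac12\sum_{i,j}W_{ij}\big(G_i(r')-G_i(r)\big)\big(G_j(r')-G_j(r)\big).$$
For almost every $r$, every $G_i$ is differentiable and every monotone function $h(y_i(\cdot))$ is continuous. At such $r$, the right derivative of $S_r$ is $-\frac1n\sum_ih(y_i(r))$.

Finally, $0\le h\le\log2$, so $U_r$ and $S_r$ are Lipschitz in $r$ on $[0,1]$. Since $U_1=0$, we have $S_1=0$. Integration proves (8). ∎

**Lemma A.4 (Locality).** Fix $D$ and $r>0$. Uniformly over $n$, over nodes $i$, and over wirings with degrees at most $D$ and entries at most $\eta$,
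$$H_r(\sigma_i\mid A,X,\sigma_{R\setminus\{i\}})-h(y_i(r))\to0\qquad\text{as }\eta\to0.$$

*Proof.* Fix $L\ge1$. Let $B$ be the set of nodes at distance less than $L$ from $i$, and explore all edges that touch $B$. We compare the result with a branching tree of depth $L$. Its root has type $i$ and a uniform label. A node of type $u$ has $\mathrm{Poi}(W_{uv})$ children of each type $v$, and each child copies its parent's label with probability $(1+\Gamma)/2$.

*Coupling.* Let $\tau$ be a labeled tree with distinct types, and let $\tau^\circ$ be its nodes of depth less than $L$. Its probability under the branching process is
$$2^{-|\tau|}\prod_{uv\in\tau}W_{uv}(1+\Gamma\sigma_u\sigma_v)\cdot\exp\Big(-\sum_{u\in\tau^\circ}d_u\Big).$$
For the exploration, the last factor is replaced by
$$\mathbb E\exp\Big(-\sum W_{uv}(1+\Gamma\sigma_u\sigma_v)\Big).$$
Here the sum runs over pairs touching $\tau^\circ$, and the expectation is over the labels outside $\tau$. By Jensen's inequality, the exploration probability is at least $e^{-\eta|\tau|^2}$ times the branching probability.

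Put $N=\eta^{-1/3}$. The branching tree has bounded expected size, so it has at most $N$ nodes with probability $1-o(1)$. The probability that it has at most $N$ nodes and repeats a type is at most $N(N+D)\eta=o(1)$. The two laws are therefore within $o(1)$ in total variation.

*Upper bound.* Discard everything except the explored graph and the features and available labels in $B$. This bounds the entropy above by $h(\sum_jW_{ij}x_j^{-,L-1})+o(1)$.

*Lower bound.* Reveal all labels outside $B$. When the exploration is a tree, the posterior of $\sigma_B$ is the tree posterior with known boundary, reweighted by $\exp(-\Gamma\sum W_{uv}\sigma_u\sigma_v)$. The sum runs over pairs touching $B$.

Let $F_u=\sum_vW_{uv}\sigma_v$, evaluated at the true labels. For every assignment on $B$, the exponent has absolute value at most
$$\sum_{u\in B}|F_u|+2\eta|B|^2.$$
The graph is a thinning of a $\mathrm{Poi}(2W)$ graph that is independent of the labels. The radius-$L$ ball of that graph has expected size at most $\sum_{l\le L}(2D)^l$. Since $\mathbb EF_u^2\le D\eta$, the displayed bound tends to zero in probability. The entropy is thus at least $h(\sum_jW_{ij}x_j^{+,L-1})-o(1)$.

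By (4) and Lemma A.2, both tree entropies are within $D\big(\varphi(\Gamma)-\varphi(\Gamma t_{L-1})\big)$ of $h(y_i(r))$. Let $\eta\to0$ and then $L\to\infty$. ∎

*Proof of Theorem 4.2.* The claim about the maximizer follows from Lemmas A.2 and A.3. If the degrees are bounded and the entries tend to zero, the formula follows from (1), (8), Lemma A.4 and dominated convergence.

In general, choose $\eta_n\to0$ so slowly that the entries above $\eta_n$ have sum $o(n)$. Set these entries to zero, together with all entries touching a node of degree above $D$. Comparison with $\mathrm{Poi}(W_{ij})$ in relative entropy gives $I(\sigma;A_{ij})\le W_{ij}\varphi(\Gamma)$. The observations are independent given $\sigma$, so $\mathcal L_\rho$ changes by at most $\varphi(\Gamma)/(2n)$ times the sum of the deleted entries. The same bound holds for $S_\rho$, since $0\le\langle x_i,x_j\rangle\le\varphi(\Gamma)$. Let $n\to\infty$ and then $D\to\infty$. ∎

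## B Proofs of Theorems 4.3–4.6

For $\rho>0$ and wirings $W,W'$ with the same degrees, using $x(W)$ as a trial vector for $W'$ gives
$$S_\rho(W')\ge S_\rho(W)+\frac1{2n}\sum_{i,j}(W'_{ij}-W_{ij})\langle x_i(W),x_j(W)\rangle.\tag{9}$$
We also use that $s_\rho$ is nonincreasing and $\varphi(\Gamma)/2$-Lipschitz, which is clear from its definition.

*Proof of Theorem 4.3.* (1) Positive semidefiniteness gives $2\langle x_i,x_j\rangle\le\langle x_i,x_i\rangle+\langle x_j,x_j\rangle$. Substituting this in $\Phi_\rho$ proves the bound. If only equal degrees are joined, equality follows by giving all nodes of degree $t$ the same maximizer for $s_\rho(t)$.

For general degrees, sort the nodes by degree and cut them into consecutive blocks of size $\lceil\sqrt n\rceil$, the last possibly smaller. Use the neutral wiring inside each block. Let $\tilde d_i$ be the mean degree in the block of $i$. Trial vectors that are constant on blocks give $S_\rho\ge\frac1n\sum_is_\rho(\tilde d_i)$.

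Blocks with all degrees at most $D$ contribute $O(D\sqrt n)$ to $\sum_i|d_i-\tilde d_i|$. Such a block has an entry above $\eta$ only if its total degree is below $D^2/\eta$. The other blocks have total degree at most $\sum_id_i\mathbf 1\{d_i>D\}+O(D\sqrt n)$. Hence $\frac1n\sum_i|d_i-\tilde d_i|\to0$ and Assumption 3.2 holds. The Lipschitz property of $s_\rho$ finishes the argument.

(2) Let $\rho>0$. For the neutral wiring, $y_i=d_i\bar x$ for a common channel $\bar x$. By (O2), each $M_k(x_i(W^0))$ is a nondecreasing function $f_k(d_i)$. Then (9) and (2) give
$$S_\rho(W)-S_\rho(W^0)\ge\frac{\bar d}2\sum_k\frac{\Gamma^{2k}}{2k(2k-1)}\mathrm{Cov}\big(f_k(d_I),f_k(d_J)\big)\ge0.$$
The case $\rho=0$ follows by continuity. ∎

*Proof of Theorem 4.4.* (1) Sufficiency is (9). Conversely, suppose $W'$ has strictly smaller transport cost, and let $W^\varepsilon=W+\varepsilon(W'-W)$. Applying (9) at $W^\varepsilon$ gives
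$$S_\rho(W^\varepsilon)-S_\rho(W)\le\frac\varepsilon{2n}\sum_{i,j}(W'_{ij}-W_{ij})\langle x_i(W^\varepsilon),x_j(W^\varepsilon)\rangle.$$
The right side is negative for small $\varepsilon>0$, by the continuity in Lemma A.2.

(2) For the antitone wiring, uniqueness and symmetry show that $x_i$ depends only on $d_i$. With two levels $a,b$, the transport cost is a constant minus $\langle x_a-x_b,x_a-x_b\rangle$ times the total intensity between the levels. The antitone wiring maximizes that intensity.

For separated levels, $d_i<d_j$ implies $d_i\le\rho d_j$. Since $y_j\ge\rho d_j\delta_1$ as measures, (O2) gives
$$x_i\preceq T_\rho(d_i\delta_1)\preceq T_\rho(\rho d_j\delta_1)\preceq x_j.$$
So every $M_k(x_i)$ is nondecreasing in $d_i$. By the rearrangement inequality, the antitone wiring minimizes $\sum_{i,j}W'_{ij}M_k(x_i)M_k(x_j)$ for every $k$. In both cases, part (1) applies. ∎

*Proof of Theorem 4.5.* Let $\beta(t)=\ell(t)-\ell(\bar d)-\ell'(\bar d)(t-\bar d)$, so that $\frac1n\sum_i\beta(d_i)=\mathcal J$. Let $K$ be either $\{i:d_i<\bar d\}$ or $\{i:d_i>\bar d\}$. Take $x_i=T_\rho(d_ix_*)$ for $i\in K$ and $x_i=x_*$ otherwise, and put $v_i=x_i-x_*$.

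By (O2), all the numbers $M_k(v_i)$ have the same sign, so $\langle v_i,v_j\rangle\ge0$. By Lemma A.3 with $n=1$, $x_*$ attains $s_\rho(\bar d)$. Expanding $\Phi_\rho$ and dropping the nonnegative terms $\langle v_i,v_j\rangle$ gives
$$S_\rho(W)-s_\rho(\bar d)\ge\frac1n\sum_{i\in K}\big[U_\rho(x_i)-U_\rho(x_*)+d_i\langle x_*,v_i\rangle\big].$$
By (6), the bracket equals
$$\psi_\rho(d_ix_*)-\psi_\rho(\bar dx_*)-(d_i-\bar d)\langle x_*,x_*\rangle.$$
This is $\beta(d_i)$, because $t\mapsto\psi_\rho(tx_*)$ differs from $\ell$ by a linear function and has slope $\langle x_*,x_*\rangle$ at $\bar d$. Averaging over the two choices of $K$ gives the bound $\mathcal J/2$.

Since $\int g_\omega\,dx_*\ge\rho g_\omega(1)>0$, formula (5) shows that $\ell''$ is positive and decreasing. So $\beta(t)\ge\frac12\ell''(\bar d)(\bar d-t)^2$ for $t\le\bar d$. The triangle inequality and Jensen's inequality give
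$$\frac{\bar d}2\,\mathrm{Gini}\le\frac1n\sum_i(\bar d-d_i)_+\le\bar d\,\mathrm{Gini}.$$
The choice $K=\{i:d_i<\bar d\}$ and Cauchy–Schwarz now prove the quadratic bound.

For the upper bound, Theorem 4.3 yields
$$S_\rho(W)-s_\rho(\bar d)\le\frac{\varphi(\Gamma)}{2n}\sum_i(\bar d-d_i)_+\le\frac{\bar d\,\varphi(\Gamma)}2\,\mathrm{Gini}.\qquad∎$$

*Proof of Theorem 4.6.* At training fraction $r$, (O2) and the convexity of $h$ give
$$h(d_i\delta_1)\le h(y_i(r))\le h(rd_i\delta_1)\le(1-r)h(0)+r\,h(d_i\delta_1).$$
Let $C=\frac1n\sum_i[h(0)-h(d_i\delta_1)]$, which depends only on the degrees. Then $\frac1n\sum_i[h(0)-h(y_i(r))]$ lies between $rC$ and $C$. By (8), every wiring with these degrees satisfies
$$\frac{1-\rho^2}2\,C\le B_\rho(W)\le(1-\rho)\,C.$$
Applying the upper bound to $W$ and the lower bound to $W'$ proves the theorem. ∎
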